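# Exact rates for global passive approximation of multiport systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H(s)$ be a Hurwitz stable real-rational transfer function for which some analytic eigenvalue branch of $R(\omega)=H(i\omega)+H(i\omega)^H$ changes sign. We determine, up to constant factors depending on $H$, how well $H$ can be passivated by systems of McMillan degree at most $d$. The best uniform error with respect to the positive part of $R$ is of order $\exp(-\pi\sqrt{2d/\kappa})$. If $R(\infty)\ge0$, the best squared $\mathcal H_2$ distance to $H$ exceeds its limiting value by an amount of order $\sqrt d\,\exp(-2\pi\sqrt{2d/\mu})$. The numbers $\kappa$ and $\mu$ are explicit sums over the sign changes. The number of ports is arbitrary, and no genericity or reciprocity is assumed. An example shows that coupling two independent ports can asymptotically save one third of the states.

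*Keywords:* passivity, rational approximation, McMillan degree, root-exponential convergence

## 1. INTRODUCTION

Models obtained by fitting or order reduction often have to be made passive before they can be used in a network. Most methods do this at fixed order, by Hamiltonian perturbation [2,3], by convex programming [4], or by optimization over a parametrization of passive systems [5,6].

Knockaert [1] instead lets the order grow. His target is the positive part $R_+(\omega)$ of $R(\omega)=H(i\omega)+H(i\omega)^H$. His main theorem states that if a rational function $f$ exceeds $\max(x,0)$ by between $0$ and $\alpha$ on the spectral range of $R$, then $f(R)\ge0$ and $\|f(R)-R_+\|_2\le\alpha$. If $H$ has degree $N$, the minimax choice of $f$ gives a passive system of degree at most $d$ with an error bound of order $\exp(-\pi\sqrt{d/N})$. This leaves open whether other passive systems do better, and how near one can get to $H$ itself.

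In this paper we answer both questions for every stable $H$ such that an analytic eigenvalue branch of $R$ changes sign (Theorem 7.1). Among all stable passive systems of degree at most $d$, the least uniform error is
$$U_d\asymp\exp\big(-\pi\sqrt{2d/\kappa}\big),\tag{1}$$
and this order is attained from above, as in [1]. Here $\kappa\le2N$ is a weighted count of the sign changes, which can remain bounded as $N$ grows. If moreover $R(\infty)\ge0$, the least squared $\mathcal H_2$ distance to $H$ exceeds its limit as $d\to\infty$ by
$$\Delta_d\asymp\sqrt d\,\exp\big(-2\pi\sqrt{2d/\mu}\big).\tag{2}$$
The number $\mu$ also depends on the directions of the sign changes. When the Hamiltonian matrix of $H$ exists and its imaginary eigenvalues are simple, both $\kappa$ and $\mu$ equal the number of these eigenvalues. The implied constants in (1) and (2) depend on $H$.

The closest results in approximation theory are scalar and unconstrained. Root-exponential convergence goes back to Newman [7] and was extended to other singularities by Gonchar [8]. Stahl [9] found the asymptotic constant for $x^\alpha$. Vyacheslavov [10] proved that the best $L_q[-1,1]$ error of degree $n$ for $x^m\operatorname{sign}x$ has order $n^{1/2q}\exp(-\pi\sqrt{(m+1/q)n})$. Formula (1) is a matrix version, with several singular points, of his case $q=\infty$. Formula (2) has a different exponent from his case $q=2$, because errors inside a passivity violation band enter the distance linearly.

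We use Ganelius's Blaschke products [11,12] for the upper bounds and Newman's integral inequality for the lower bounds. Treating the smooth part by a separate approximant of low degree is familiar from [13]. Our additions are a rank-one semidefinite block that resolves two opposite sign changes together, and a determinant inequality showing that no further saving is possible.

## 2. PASSIVITY AND CROSSINGS

Notation: We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. A Hermitian matrix splits as $X=X_+-X_-$ with $X_\pm\ge0$ and $X_+X_-=0$. We put $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$ and, for a rational matrix function, $X^\sharp(u)=X(\bar u)^H$.

The McMillan degree is denoted by $\deg$. It is subadditive under sums and products and invariant under Möbius changes of variable. For a proper function it is the degree of the least common denominator of all minors [14].

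Throughout, $L$ is a large parameter and
$$\varepsilon=e^{-L}.$$
The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $H$ and on fixed exponents, but not on $L$, $d$, the frequency or the approximant.

We fix a $p\times p$ transfer function $H(s)=C(sI_N-A)^{-1}B+D$ with a real minimal realization and $A$ Hurwitz stable. For any $G$ of this kind let $R_G(\omega)=G(i\omega)+G(i\omega)^H$, and put $R=R_H$. The system $G$ is passive if $R_G\ge0$ on $\overline{\mathbb R}$. Let $\mathcal P_d$ be the set of such passive $G$ with $\deg G\le d$.

Let $x$ be a real analytic local coordinate on $\overline{\mathbb R}$ vanishing at $\omega_0$, for instance $\omega-\omega_0$, or $-1/\omega$ if $\omega_0=\infty$. By Rellich's theorem [15, Ch. II, §6], near $x=0$ we have
$$R=\sum_{j=1}^p\lambda_j(x)e_j(x)e_j(x)^H\tag{3}$$
with analytic real $\lambda_j$ and analytic orthonormal $e_j$. A *crossing* at $\omega_0$ is an index $j$ such that
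$$\lambda_j(x)=\sigma_jx^{m_j}g_j(x)^2,\qquad m_j\text{ odd},\quad\sigma_j=\pm1,\quad g_j>0\text{ analytic}.$$
It has *order* $m_j$, and it is *rising* if $\sigma_j=1$ and *falling* if $\sigma_j=-1$.

At each frequency, list the rising crossings and the falling crossings separately by increasing order. The $i$th members of the two lists form a *pair*, and the crossings left over are *single*. Put $\beta=1$ at a finite frequency and $\beta=-1$ at infinity, so that $|d\omega|\asymp|x|^{\beta-1}|dx|$. Summing over all frequencies in $\overline{\mathbb R}$, we define
$$\kappa=\sum_{\text{crossings}}\frac1m,\qquad
\mu=\sum_{\text{singles}}\frac3{2m+\beta}+\sum_{\text{pairs}}\Big(\frac3{2m+\beta}+\frac1{2m'+\beta}\Big),\tag{4}$$
where $m\le m'$ are the two orders in a pair. These numbers do not depend on the local coordinates.

**Proposition 2.1.** *The orders of all crossings add up to at most $2N$, so $\kappa\le2N$. Suppose that $D+D^T$ is invertible and that the Hamiltonian matrix*
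$$\mathsf N=\begin{bmatrix}A&0\\0&-A^T\end{bmatrix}-\begin{bmatrix}B\\-C^T\end{bmatrix}(D+D^T)^{-1}\begin{bmatrix}C&B^T\end{bmatrix}$$
*has exactly $K$ imaginary eigenvalues, all algebraically simple. Then $\kappa=\mu=K$.*

*Proof.* Let $k$ be the normal rank of $R$. The sum of the principal $k\times k$ minors of $R$ is a nonzero rational function of degree at most $2N$. Locally it is the product of those $\lambda_j$ that do not vanish identically. This proves the first claim. The second follows from
$$\det R(\omega)=\frac{\det(D+D^T)\det(i\omega I-\mathsf N)}{\det(i\omega I-A)\det(i\omega I+A^T)},$$
which shows that there are $K$ crossings, all finite, single and of order one. ∎

## 3. NEARNESS CONSIDERATIONS

For a Hermitian matrix $Y$ and a given frequency, define
$$\mathcal E(Y)=\|Y-R\|_F^2-\|R_-\|_F^2=\|Y-R_+\|_F^2+2\operatorname{tr}(YR_-).\tag{5}$$
This function is convex in $Y$, is nonnegative for $Y\ge0$, and vanishes at $R_+$. In particular $R_+$ is the semidefinite matrix nearest to $R$, which is the starting point of [1].

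We use the norm $\|X\|_{\mathcal H_2}^2=\frac1{2\pi}\int\|X(i\omega)\|_F^2\,d\omega$. A finite distance between $G$ and $H$ forces $G(\infty)=D$, so for passive $G$ it requires $D+D^T\ge0$.

**Proposition 3.1.** *Let $D+D^T\ge0$. Then $J=\frac1{4\pi}\int\|R_-\|_F^2\,d\omega$ is finite, and every $G\in\mathcal P_d$ with $G(\infty)=D$ satisfies*
$$\|G-H\|_{\mathcal H_2}^2-J=\frac1{4\pi}\int_{\mathbb R}\mathcal E(R_G)\,d\omega.$$

*Proof.* Since $R(\infty)\ge0$, we have $\|R_-\|_F\le\|R-R(\infty)\|_F=O(1/|\omega|)$. The function $X=G-H$ is stable and strictly proper, so $\int\operatorname{tr}X(i\omega)^2\,d\omega=0$. Hence $\int\|X+X^H\|_F^2=2\int\|X\|_F^2$, and (5) gives the result. ∎

The two quantities to be determined are
$$U_d=\inf_{G\in\mathcal P_d}\max_{\omega\in\overline{\mathbb R}}\|R_G-R_+\|_2,\qquad
\Delta_d=\inf_{G\in\mathcal P_d}\|G-H\|_{\mathcal H_2}^2-J.$$
We pass from a matrix function on the frequency axis to a system by the stable projection used in [1].

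**Proposition 3.2.** *Let $r(\omega)$ be a rational matrix function that is bounded and positive semidefinite on $\overline{\mathbb R}$, with $\overline{r(-\omega)}=r(\omega)$ there. Then $r=R_G$ for a passive $G$ of degree $\frac12\deg r$. The skew-symmetric part of $G(\infty)$ can be prescribed.*

*Proof.* The function $X(s)=r(s/i)$ is real-rational, has no imaginary poles, and satisfies $X(s)=X(-s)^T$. If $X_0$ is its strictly proper stable part, then its strictly proper anti-stable part is $X_0(-s)^T$. Thus $\deg r=2\deg X_0$. Take $G=X_0+\frac12r(\infty)+E$ with $E$ real and skew-symmetric. ∎

## 4. RATIONAL APPROXIMATIONS

We need two known results.

**(G)** Ganelius [11]; see [12, Theorem 4.2] for all exponents. For fixed $a>0$ and all large $n$ there are $\zeta_1,\dots,\zeta_n>0$ with
$$\max_{0\le x\le1}x^a\prod_{k=1}^n\Big|\frac{\zeta_k-x}{\zeta_k+x}\Big|\lesssim e^{-\pi\sqrt{an}}.$$

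**(W)** Bernstein and Walsh [16, Ch. IV]. Let $I$ be a proper closed arc of the unit circle or a finite union of disjoint compact real intervals. A fixed function analytic near $I$ can be approximated on $I$, to within any fixed power of $\varepsilon$, by polynomials of degree $O(L)$. These polynomials are at most $e^{O(L)}$ on any fixed bounded set.

For $\theta>0$ put
$$t_\theta(x)=\min\{1,\varepsilon|x|^{-\theta}\}.$$

**Lemma 4.1.** *Fix $\theta,\gamma>0$. There are real rational functions $b$ and $w$ such that*

1. *$b(-x)=1/b(x)$, $\ |b|\lesssim t_\theta^\gamma$ on $[0,1]$, and $\deg b\le\gamma L^2/(\pi^2\theta)+1$;*
2. *$w\asymp t_\theta^\gamma$ on $[-1,1]$, and $\deg w=O(L)$.*

*Proof.* Put $a=\gamma\theta$. For $b$ take the product $\prod(\zeta_k-x)/(\zeta_k+x)$ of (G) with $n=\lceil\gamma L^2/(\pi^2\theta)\rceil$. On $[0,1]$ it satisfies both $|b|\le1$ and $x^a|b|\lesssim\varepsilon^\gamma$.

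Next put $x_0=\varepsilon^{1/\theta}$, fix an integer $k>a/2$, and let
$$w(x)=\sum_{l=0}^{\lceil\log_2(1/x_0)\rceil}2^{-la}\Big(1+\frac{x^2}{4^lx_0^2}\Big)^{-k}.$$
For $|x|\le x_0$ we have $w\asymp1$. For $2^{j-1}x_0<|x|\le2^jx_0$, the term $l=j$ is of order $2^{-ja}\asymp t_\theta^\gamma$. The terms $l>j$ are at most $2^{-la}$, and the terms $l<j$ are $O(2^{-ja}2^{-(2k-a)(j-l)})$. Summing gives the claim. ∎

The next lemma provides our replacement for the scalar ramp approximant. It approximates $\operatorname{diag}(x^m,-x^{m'})_+$ by a matrix of rank one.

**Lemma 4.2.** *Fix odd positive integers $m,m'$ and $\theta,\gamma>0$, and put $\delta=t_\theta^\gamma$. Let $q$ be a real rational function with*
$$q(x)^2\lesssim\delta(x),\qquad q(-x)^{-2}\lesssim\delta(x)\qquad(0<x\le1).$$
*Then there is a real symmetric rational $2\times2$ matrix $M$ with $\deg M\le2\deg q+O(L)$, positive semidefinite and $O(1)$ on $\overline{\mathbb R}$, such that for $0<x\le\frac12$*
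$$\begin{aligned}
|M_{11}(x)-x^m|&\lesssim x^m\delta(x),& M_{11}(-x)&\lesssim x^mq(-x)^{-2},\\
|M_{12}(x)|&\lesssim x^{(m+m')/2}|q(x)|,\quad& |M_{12}(-x)|&\lesssim x^{(m+m')/2}|q(-x)|^{-1},\\
M_{22}(x)&\lesssim x^{m'}q(x)^2,& |M_{22}(-x)-x^{m'}|&\lesssim x^{m'}\delta(x).
\end{aligned}\tag{6}$$
*If $m=m'$ and $q(-x)=1/q(x)$, then $M_{22}(x)=M_{11}(-x)$ and $M_{12}$ is even.*

*Proof.* Let $x_1=c\,\varepsilon^{1/\theta}$, with a constant $c\ge1$ so large that $q(x)^2\le\frac13$ and $q(-x)^2\ge3$ on $[x_1,1]$. Fix a positive integer $k$ with $2k+1\ge\gamma\theta$. Take an integer $\ell=O(L)$ with $2^{1-2\ell}\le\varepsilon^\gamma$ and $2\ell>\max(m,m')$. Define
$$S=2x_1^{2k+1}x^{-2k}+2x^{2\ell},\qquad T=x\,\frac{1-q^2}{1+q^2}+S,$$
$$M=\frac{x^2\,yy^T}{(1+q^2)\,T},\qquad y=\begin{bmatrix}x^{(m-1)/2}\\x^{(m'-1)/2}q\end{bmatrix}.$$

For $x_1\le|x|\le1$ the first term of $T$ is at least $|x|/2$. For all other $x\ne0$ it is at least $-|x|$, while $S\ge2|x|$. Hence $T\ge(|x|+S)/3$, and $\vartheta=|x|/T$ lies in $(0,3]$. We have
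$$M_{11}=\frac{\vartheta|x|^m}{1+q^2},\qquad|M_{12}|=\frac{\vartheta|x|^{(m+m')/2}|q|}{1+q^2},\qquad M_{22}=\frac{\vartheta|x|^{m'}q^2}{1+q^2}.$$
Thus $M\ge0$. It is bounded, since $\vartheta\lesssim|x|^{1-2\ell}$ for $|x|\ge1$. The four estimates in (6) that contain $q$ follow at once.

For $x\le x_1$ the other two estimates hold because $\delta\asymp1$. For $x_1\le x\le\frac12$, the choice of $k$ and $\ell$ gives $S/x\lesssim\delta$. Therefore
$$|\vartheta(\pm x)-1|\le3\,|\vartheta(\pm x)^{-1}-1|\le6\,q(\pm x)^{\pm2}+3S/x\lesssim\delta,$$
and they hold there too.

Clearing the denominators of $q$ and $S$ shows that the entries of $M$ have a common denominator of degree at most $2\deg q+O(L)$. Since $M$ is proper and $\det M=0$, this bounds $\deg M$. Finally, if $q(-x)=1/q(x)$, then $T$ and $q/(1+q^2)$ are even, which gives the last claim. ∎

**Proposition 4.1.** *Let $\Lambda(x)=\operatorname{diag}(\sigma_jx^{m_j})$ list the crossings at one frequency, and let $\kappa_0,\mu_0$ be their contributions to (4). Each of the following is achieved by a real symmetric rational matrix $M$ that is positive semidefinite and $O(1)$ on $\overline{\mathbb R}$.*

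*(a) $\deg M\le\kappa_0L^2/\pi^2+O(L)$, and $\|M-\Lambda_+\|_2\lesssim\varepsilon$ for $|x|\le\frac12$.*

*(b) $\deg M\le\mu_0L^2/(4\pi^2)+O(L)$, and*
$$\int_{-1/2}^{1/2}\Big(\|M-\Lambda_+\|_F^2+\operatorname{tr}(M\Lambda_-)\Big)|x|^{\beta-1}dx\lesssim\varepsilon L.\tag{7}$$
*If all crossings occur in pairs of equal order, then in both cases $M(-x)=\Pi M(x)\Pi$, where the permutation $\Pi$ exchanges the members of each pair.*

*Proof.* (a) For a rising crossing of order $m$, take $q=b$ from Lemma 4.1 with $\theta=m$ and $\gamma=\frac12$. Apply Lemma 4.2 with $\delta=t_m$ and $m'=m$, and keep only $M_{11}$. Its degree is at most $L^2/(\pi^2m)+O(L)$, and its error is $O(|x|^mt_m)=O(\varepsilon)$. For a falling crossing use $M_{11}(-x)$. Put these functions on the diagonal.

(b) Consider a pair with orders $m\le m'$. Replacing $x$ by $-x$ if necessary, we may assume that its part of $\Lambda$ is $\operatorname{diag}(x^m,-x^{m'})$. Put
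$$\theta=2m+\beta,\quad\theta'=2m'+\beta,\quad\delta=t_\theta^{1/2},\quad\delta'=t_{\theta'}^{1/2}.$$
On $(0,1]$ we have $\delta\le\delta'$ and $x^{m'}\delta'\le x^m\delta$.

By Lemma 4.1, there is a product $b$ of two functions of the first kind with $|b|\lesssim\delta^{3/4}\delta'^{1/4}$ on $[0,1]$. There is also a quotient $w$ of two functions of the second kind with $w\asymp(\delta'/\delta)^{1/4}$ on $[-1,1]$. If $m=m'$, we take $w=1$. Then $q=bw$ satisfies
$$q(x)^2\lesssim\delta\delta',\qquad q(-x)^{-2}\lesssim\delta^2,\qquad 2\deg q\le\frac{L^2}{4\pi^2}\Big(\frac3\theta+\frac1{\theta'}\Big)+O(L).$$
Apply Lemma 4.2. For this block and $0<x\le\frac12$, the bracket in (7) is at most a constant times
$$x^{2m}\delta^2+x^{m+m'}\delta\delta'+x^{2m'}(\delta\delta')^2+x^{2m'}\delta\delta'\quad\text{at }x,$$
$$x^{2m'}\delta^2+x^{m+m'}\delta^2+x^{2m}\delta^4+x^{2m}\delta^2\quad\text{at }-x.$$
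Every term is at most $x^{2m}\delta^2$, and
$$\int_0^{1/2}x^{2m}\delta^2x^{\beta-1}dx=\int_0^{1/2}\min(x^\theta,\varepsilon)\frac{dx}x\lesssim\varepsilon L.$$

For a single crossing take $m'=m$, replace $\delta'$ by $1$ in the definitions of $b$ and $w$ (so that $w\asymp\delta^{-1/4}$), and keep only $M_{11}$. The term $1/\theta'$ then disappears from the degree, and only the error terms $x^{2m}\delta^2$ and $x^{2m}\delta^4$ remain.

Let $M$ be the direct sum of all blocks. The symmetry statement holds by construction in (a), and by the last claim of Lemma 4.2 in (b). ∎

## 5. TWO CONSTRUCTIONS

We now join the local blocks, at a cost of $O(L)$ additional states.

**Theorem 5.1.** *For all large $L$ the following hold.*

*(a) There is a passive $G$ with $\deg G\le\kappa L^2/(2\pi^2)+O(L)$ and $0\le R_G-R_+\le O(\varepsilon)I_p$ on $\overline{\mathbb R}$.*

*(b) If $D+D^T\ge0$, there is a passive $G$ with $\deg G\le\mu L^2/(8\pi^2)+O(L)$ and $\|G-H\|_{\mathcal H_2}^2-J\lesssim\varepsilon L$.*

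*Proof.* *Step 1: local approximants.* At each $\omega_0$ use the coordinate $x=(\omega-\omega_0)/\rho$, or $x=-1/(\rho\omega)$ at infinity. Take $\rho>0$ so small that:

- (3) holds near the arc $I=\{|x|\le\frac12\}$;
- each $\lambda_j$ either vanishes identically or has no zero on $I\setminus\{\omega_0\}$;
- neither $0$ nor $\infty$ belongs to $I\setminus\{\omega_0\}$.

Choose finitely many such arcs, invariant as a family under $\omega\mapsto-\omega$, whose inner parts $\{|x|<\frac14\}$ cover $\overline{\mathbb R}$. Each frequency with a crossing is then the centre of one arc and lies in no other.

On $I$, let $V$ have the columns $g_je_j$, where $j$ runs over the crossings at the centre. Then $R_+=R_0+V\Lambda_+V^H$. Here $R_0\ge0$ is analytic, because the remaining branches do not change sign. With $M$ from Proposition 4.1(a) or (b), put
$$F_I=R_0+VMV^H\ \text{ on }I,\qquad F_I=R_+\ \text{ outside }I.$$
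If there is no crossing, the term containing $V$ is absent. The function $F_I$ is positive semidefinite and $O(1)$. We have $R_0R_-=0$ and $V^HR_-V=\operatorname{diag}(g_j^4)\Lambda_-$. Hence, in the two respective cases,
$$\|F_I-R_+\|_2\lesssim\varepsilon,\qquad\int_{\mathbb R}\mathcal E(F_I)\,d\omega\lesssim\varepsilon L.\tag{8}$$

By (W), approximate $R_0$ and $V$ on $I$ to within $\varepsilon^3$ by polynomials $\tilde R_0,\tilde V$ in $(1+i\omega)/(1-i\omega)$. Replace $\tilde R_0$ by $\frac12(\tilde R_0+\tilde R_0^\sharp)$. The rational function $\tilde F_I=\tilde R_0+\tilde VM\tilde V^\sharp$ is Hermitian on $\overline{\mathbb R}$ and satisfies
$$\deg\tilde F_I\le\deg M+O(L),\qquad\|\tilde F_I-F_I\|_2\lesssim\varepsilon^3\text{ on }I,\qquad\|\tilde F_I\|_2\le e^{O(L)}\text{ on }\overline{\mathbb R}.$$

*Step 2: reality.* We arrange that
$$\tilde F_{-I}(\omega)=\overline{\tilde F_I(-\omega)}.\tag{9}$$
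Recall that $\overline{R(-\omega)}=R(\omega)$. If $-I\ne I$, carry out Step 1 on one of the two arcs, and define both $F$ and $\tilde F$ on the other by reflection. The two centres contribute equally to (4).

If the centre is $0$ or $\infty$, the reflection
$$(\lambda_j(x),e_j(x))\mapsto(\lambda_j(-x),\overline{e_j(-x)})$$
exchanges the rising and falling parts of (3) and preserves orders. All crossings therefore come in pairs of equal order, and we may take the falling columns of $V$ to be the reflections of the rising ones. We do the same for $\tilde V$, so that $\overline{\tilde V(-\omega)}=\tilde V(\omega)\Pi$. The function $R_0$ equals its reflection, so we may also average $\tilde R_0$ with its reflection. Now (9) follows from $M(-x)=\Pi M(x)\Pi$.

*Step 3: gluing.* Take a continuous partition of unity subordinate to the inner parts of the arcs and compatible with reflection. In the angle $\phi=2\arctan\omega$, convolve it with the normalized kernel $c_n\cos^{2n}(\phi/2)$, where $c_n=O(\sqrt n)$. This gives rational functions $\chi_I(\omega)\ge0$ of degree at most $2n$, with $\sum\chi_I=1$ and $\chi_{-I}(\omega)=\chi_I(-\omega)$.

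Outside $I$, the function $\chi_I$ is exponentially small in $n$. For a suitable $n=O(L)$ we therefore have
$$\sum_I\chi_I\tilde F_I=\sum_I\chi_IF_I+O(\varepsilon^3)\quad\text{on }\overline{\mathbb R}.$$
For a large enough constant $c$, the function
$$r_1=\sum_I\chi_I\tilde F_I+c\,\varepsilon^3I_p$$
is positive semidefinite and satisfies $\overline{r_1(-\omega)}=r_1(\omega)$. Its degree is at most $\kappa L^2/\pi^2+O(L)$ in case (a), and at most $\mu L^2/(4\pi^2)+O(L)$ in case (b).

*Step 4: the passive system.* In case (a), (8) gives $\|r_1-R_+\|_2\le c'\varepsilon$ for a constant $c'$. Apply Proposition 3.2 to $r_1+c'\varepsilon I_p$.

In case (b) we correct the value at infinity. Put $g=1/(1+\varepsilon^2\omega^2)$ and $r=gr_1+(1-g)R(\infty)$. Then $r\ge0$, $r(\infty)=D+D^T$ and $\deg r\le\deg r_1+O(1)$. By convexity, and since $\mathcal E(R(\infty))\lesssim1/(1+\omega^2)$,
$$\mathcal E(r)\le\sum_I\mathcal E(F_I)+O(\varepsilon^3g)+O\Big(\frac{1-g}{1+\omega^2}\Big).$$
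The three terms have integrals $O(\varepsilon L)$, $O(\varepsilon^2)$ and $O(\varepsilon)$. Apply Proposition 3.2 with $G(\infty)=D$, and then Proposition 3.1. ∎

**Remark 5.1.** If there is no crossing, then $\kappa=\mu=0$, and Theorem 5.1 gives geometric convergence in the degree.

## 6. LOWER BOUNDS

The first lemma extends Newman's inequality [7] to several points without changing its constant.

Let $u_1,\dots,u_K$ be distinct real numbers, $P(u)=\prod(u-u_k)$ and $\psi=P/P'$. Then $\psi(u_k)=0$ and $\psi'(u_k)=1$. For small $\rho$ and $|x|\le\rho$, let $u_k(x)$ be the solution of $\psi(u)=x$ near $u_k$.

**Lemma 6.1.** *Every nonzero complex polynomial $f$ satisfies*
$$\int_0^\rho\Big|\sum_{k=1}^K\log\Big|\frac{f(u_k(-x))}{f(u_k(x))}\Big|\,\Big|\,\frac{dx}x\le\frac{\pi^2}2\deg f.$$

*Proof.* It suffices to treat $f(u)=\alpha-u$. The $u_k(x)$ are the roots of the monic polynomial $P-xP'$, so $\prod_kf(u_k(x))=P(\alpha)-xP'(\alpha)$. If $P(\alpha)=0$ or $P'(\alpha)=0$, the integrand vanishes. Otherwise, with $\zeta=P(\alpha)/P'(\alpha)$, the integral is at most
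$$\int_0^\infty\Big|\log\Big|\frac{\zeta+x}{\zeta-x}\Big|\,\Big|\frac{dx}x\le\int_0^\infty\log\Big|\frac{|\zeta|+x}{|\zeta|-x}\Big|\frac{dx}x=\frac{\pi^2}2.\qquad∎$$

In the scalar case, an approximant to a function with two analytic pieces can be studied through the quotient of its differences from the two pieces. This device goes back to Zolotarev. The next lemma is a determinant version that takes semidefiniteness into account.

**Lemma 6.2.** *Let $\Lambda$ be a real invertible diagonal $p\times p$ matrix, with positive entries indexed by $\mathcal I_+$ and negative entries by $\mathcal I_-$. Let $\eta>0$ and $h\ge1$, and put*
$$\xi_j=|\Lambda_{jj}|,\qquad Z=\operatorname{diag}(\eta/\xi_j),\qquad a_j=\max\{0,\log(\xi_j/\sqrt\eta)\}.$$
*Let $\mathfrak m$ be the maximum of $\sum\min(a_j,a_l)$ over all partial matchings $\{(j,l)\}$ between $\mathcal I_+$ and $\mathcal I_-$. Suppose that $M\ge0$ and*
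$$\|M-\Lambda_+\|_F^2+\operatorname{tr}(M\Lambda_-)\le h\eta.\tag{10}$$
*Let $X_1=M-\Lambda_++Z_1$ and $X_2=M+\Lambda_-+Z_2$, where $Z_1,Z_2$ are diagonal and lie between $Z$ and $3Z$. Then $X_2>0$ and*
$$\frac{|\det X_1|}{\det X_2}\le p!\,(8h^2)^p\exp\Big(\mathfrak m-\sum_{\mathcal I_+}a_j-2\sum_{\mathcal I_-}a_j\Big).$$

*Proof.* Put $n_j=\xi_j+\eta/\xi_j$ and $|\Lambda|=\operatorname{diag}(\xi_j)$. By (10) and the arithmetic-geometric mean inequality,
$$M+\Lambda_-\ge|\Lambda|-\sqrt{h\eta}\,I_p\ge\tfrac12|\Lambda|-\tfrac h2Z.$$
As $M+\Lambda_-\ge0$, we obtain
$$X_2\ge h^{-1}(M+\Lambda_-)+Z\ge\frac{|\Lambda|+Z}{2h}.$$
Hence $X_2>0$ and $\det X_2\ge(2h)^{-p}\prod n_j$.

Put $\delta_j=e^{-a_j}$ and $Y_{jl}=(X_1)_{jl}/\sqrt{n_jn_l}$. We have $\sqrt\eta/n_j\le\delta_j$ and $\eta/(\xi_jn_j)\le\delta_j^2$. The first term of (10) therefore gives
$$|Y_{jl}|\le4h\sqrt{\delta_j\delta_l},\qquad M_{jj}/n_j\le2h\qquad\text{for all }j,l.$$
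The second term gives $M_{ll}/n_l\le h\delta_l^2$ for $l\in\mathcal I_-$. Since $|M_{jl}|^2\le M_{jj}M_{ll}$, it follows that
$$|Y_{jl}|\le4h\delta_j\delta_l\quad(j,l\in\mathcal I_-),\qquad|Y_{jl}|\le4h\delta_l\quad(j\in\mathcal I_+,\ l\in\mathcal I_-).$$

Let $s_j=\sqrt{\delta_j}$ on $\mathcal I_+$ and $s_j=\delta_j$ on $\mathcal I_-$. The bounds above say that $|Y_{jl}|\le4hs_js_l$ when $j,l$ lie in the same set, and
$$|Y_{jl}|\le4h\,s_js_l\exp\big(\tfrac12\min(a_j,a_l)\big)$$
when they lie in different sets.

In a term of the Leibniz expansion of $\det Y$, the entries with row in $\mathcal I_+$ and column in $\mathcal I_-$ form a partial matching. So do the entries with row in $\mathcal I_-$ and column in $\mathcal I_+$. Each term is therefore at most $(4h)^pe^{\mathfrak m}\prod s_j^2$ in modulus. Since $\det X_1=\det Y\prod n_j$, the lemma follows. ∎

**Theorem 6.1.** *Let $L$ be large and $G\in\mathcal P_d$.*

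*(a) If $\|R_G-R_+\|_2\le\varepsilon$ on $\overline{\mathbb R}$, then $d\ge\kappa L^2/(2\pi^2)-O(L)$.*

*(b) If $D+D^T\ge0$ and $\|G-H\|_{\mathcal H_2}^2-J\le\varepsilon L$, then $d\ge\mu L^2/(8\pi^2)-O(L)$.*

*Proof.* We may assume that there is a crossing.

*Step 1: compression to the crossings.* Choose a finite frequency $\omega_*$ without crossings and use the variable $u=1/(\omega_*-\omega)$. The frequencies with crossings become finite points $u_1,\dots,u_K$. At each of them take $x=\psi(u)$ as local coordinate. Fix $\rho<1$ so small that the intervals $I_k=u_k([-\rho,\rho])$ are disjoint and that (3) holds near each of them, with $g_j>0$.

On $I_k$ define $p\times p$ matrices $W$ and $\Lambda$ as follows. For each crossing, $W$ has the column $e_j/g_j$ and $\Lambda$ has the diagonal entry $\sigma_jx^{m_j}$. The remaining columns of $W$ are zero, and the remaining diagonal entries of $\Lambda$ are $\varepsilon x$. We count these dummy entries as rising. Split $\Lambda=\Lambda^\uparrow+\Lambda^\downarrow$ into its rising and falling entries. Then
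$$(\Lambda^\uparrow,\Lambda^\downarrow)=(\Lambda_+,-\Lambda_-)\ \text{ for }x>0,\qquad(\Lambda^\uparrow,\Lambda^\downarrow)=(-\Lambda_-,\Lambda_+)\ \text{ for }x<0.\tag{11}$$

By (W), a single matrix polynomial $\tilde W(u)$ of degree $O(L)$ approximates $W$ to within $\varepsilon^2$ on all the $I_k$. Put $M=\tilde W^\sharp R_G\tilde W$. On $I_k$ we have $M\ge0$ and
$$\begin{aligned}\|M-\Lambda_+\|_F&\lesssim\|R_G-R_+\|_F+\varepsilon|x|+\varepsilon^2\|R_G\|_F,\\ \operatorname{tr}(M\Lambda_-)&\lesssim\operatorname{tr}(R_GR_-)+\varepsilon^2\|R_G\|_F.\end{aligned}\tag{12}$$
From now on $\varepsilon\le|x|\le\rho$.

In case (a), (12) gives $\|M-\Lambda_+\|_2\le c_0\varepsilon$ for a constant $c_0$. We put $Z=(c_0+1)\varepsilon I_p$.

In case (b), we put $\eta=\varepsilon|x|^{-\beta}$ and $Z=\eta|\Lambda|^{-1}$, where $\beta$ belongs to the frequency represented by $u_k$. Note that $\varepsilon^2\le\varepsilon|x|\le\eta\le1$. For $x>0$ define
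$$h(x)=c_1\Big(1+\sum_k\sum_\pm\frac{\mathcal E(R_G)}{\eta}\Big|_{u=u_k(\pm x)}\Big).$$
We have $\|R_G\|_F\lesssim1+\mathcal E(R_G)^{1/2}$. So, for a large enough constant $c_1$, (5) and (12) give (10) at all the points $u_k(\pm x)$. Proposition 3.1 and $|d\omega|\asymp|x|^{\beta-1}|dx|$ give $\int_\varepsilon^\rho h\,dx/x\lesssim L$. Since $\int_\varepsilon^\rho dx/x\asymp L$, Jensen's inequality yields
$$\int_\varepsilon^\rho\log h\,\frac{dx}x=O(L).\tag{13}$$

*Step 2: two polynomials.* In case (b) the entries of $Z$ are $\varepsilon x^{-m_j-\beta}$ or $x^{-1-\beta}$, since these exponents are even. In both cases there is therefore a fixed integer $\nu\ge0$ such that, on each $I_k$, the matrices $x^\nu(2Z-\Lambda^\uparrow)$ and $x^\nu(2Z-\Lambda^\downarrow)$ are polynomials in $x$ with bounded degree and bounded coefficients.

By (W), approximate them on $\bigcup I_k$ to within $\varepsilon^{\nu+2}$ by real diagonal polynomials $Q_\uparrow(u)$ and $Q_\downarrow(u)$ of degree $O(L)$. Put
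$$X_\uparrow=M+\psi^{-\nu}Q_\uparrow,\qquad X_\downarrow=M+\psi^{-\nu}Q_\downarrow.$$
Since $Z\ge\varepsilon^2I_p$, (11) shows that for $x>0$
$$X_\uparrow=X_1:=M-\Lambda_++Z_1,\qquad X_\downarrow=X_2:=M+\Lambda_-+Z_2,$$
with diagonal $Z_1,Z_2$ between $Z$ and $3Z$. For $x<0$ the roles of $X_\uparrow$ and $X_\downarrow$ are exchanged. As $X_2>0$, neither determinant vanishes identically.

By the state space computation in the Appendix, $\det X_\downarrow/\det X_\uparrow$ is a quotient of two polynomials of degree at most $2d+O(L)$. Lemma 6.1, applied to both polynomials, shows that
$$\Gamma(x)=\sum_k\sum_\pm\log\frac{\det X_2}{|\det X_1|}\Big|_{u=u_k(\pm x)}$$
satisfies
$$\int_\varepsilon^\rho\Gamma(x)\frac{dx}x\le2\pi^2d+O(L).\tag{14}$$

*Step 3: lower bounds for $\Gamma$.* For fixed $\theta\ge1$ we have
$$\int_\varepsilon^\rho\log\frac1{t_\theta(x)}\,\frac{dx}x=\frac{L^2}{2\theta}+O(L).\tag{15}$$

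In case (a), $\|X_1\|_2\lesssim\varepsilon$ and $X_2\ge|\Lambda|+\varepsilon I_p$. Hence
$$\Gamma\ge2\sum_{\text{crossings}}\log(1/t_{m})-O(1).$$
Now (14) and (15) give $\kappa L^2\le2\pi^2d+O(L)$.

In case (b) apply Lemma 6.2. A crossing has $a_j=\frac12\log(1/t_{2m_j+\beta})$, and a dummy entry has $a_j=0$. Passing from $x$ to $-x$ exchanges $\mathcal I_+$ and $\mathcal I_-$, and leaves the $a_j$ and $\mathfrak m$ unchanged. Each frequency therefore contributes to $\Gamma$ at least
$$3\sum_ja_j-2\mathfrak m-O(1+\log h).$$

The pairing of Section 2 attains $\mathfrak m$. To see this, fix a level $s\ge0$. In any matching, the number of pairs with $\min(a_j,a_l)>s$ is at most the smaller of the numbers of rising and of falling indices with $a>s$. Since $a_j$ is nonincreasing in $m_j$, the sorted pairing attains this bound for every $s$. Integration over $s$ proves the assertion.

Consequently a single crossing contributes $3a_j$, and a pair with $m_j\le m_l$ contributes $3a_j+a_l$. By (4), (13) and (15),
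$$\int_\varepsilon^\rho\Gamma\,\frac{dx}x\ge\frac{\mu L^2}4-O(L).$$
Comparison with (14) completes the proof. ∎

## 7. EXACT RATES

**Theorem 7.1.** *Let $H$ be a proper, Hurwitz stable, real-rational $p\times p$ transfer function with at least one crossing, and let $\kappa,\mu$ be given by (4). For $d\ge1$, with constants depending only on $H$, the following hold.*

*(a) We have*
$$U_d\asymp\exp\big(-\pi\sqrt{2d/\kappa}\big),$$
*and this order is attained by systems $G\in\mathcal P_d$ with $R_G\ge R_+$ at all frequencies.*

*(b) If $D+D^T\ge0$, then*
$$\Delta_d\asymp\sqrt d\,\exp\big(-2\pi\sqrt{2d/\mu}\big).$$

*Proof.* Let $d$ be large. For (a) put $L_0=\pi\sqrt{2d/\kappa}$, so that $d=\kappa L_0^2/(2\pi^2)$, and let $c$ be a sufficiently large constant. With $L=L_0-c$, the system of Theorem 5.1(a) has degree at most $d$. With $L=L_0+c$, Theorem 6.1(a) excludes an error of at most $e^{-L}$ in $\mathcal P_d$. Hence $U_d\asymp e^{-L_0}$.

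For (b) the same argument with $L_0=2\pi\sqrt{2d/\mu}$ gives $\Delta_d\asymp L_0e^{-L_0}$.

The finitely many remaining $d$ are covered by adjusting the constants. The lower bounds follow by monotonicity. For the upper bounds, take $G$ to be a large multiple of $I_p$ in (a), and $G=D$ in (b). ∎

**Corollary 7.1.** *Under the assumptions of Theorem 7.1(b), the least degree of a passive $G$ with $\|G-H\|_{\mathcal H_2}^2\le J+e^{-\ell}$ is*
$$\frac{\mu}{8\pi^2}(\ell+\log\ell)^2+O(\ell)\qquad(\ell\to\infty).$$

*Proof.* Apply Theorems 5.1(b) and 6.1(b) with $L=\ell+\log\ell\pm c$, for a large constant $c$. ∎

**Remark 7.1.** The minimax algorithm of [1] has $N(2n+1)$ poles, barring cancellations, and an error bound of order $e^{-\pi\sqrt{2n}}$. Theorem 7.1(a) replaces $N$ by $\kappa/2$ in the resulting rate $\exp(-\pi\sqrt{d/N})$. By Proposition 2.1, that rate is optimal exactly when there are $2N$ crossings, all of order one.

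### 7.1. Examples

**7.1.1. First example.** Let
$$H(s)=\frac{s-1}{s+1}+\tau H_1(s),$$
where $H_1$ is any stable scalar transfer function and $|\tau|$ is sufficiently small. For $\tau=0$ we have $R=2(\omega^2-1)/(\omega^2+1)$. So for small $\tau$, $R$ has exactly two zeros, both simple, and $R(\infty)>0$. Thus $\kappa=\mu=2$, whatever the degree of $H_1$, and
$$U_d\asymp e^{-\pi\sqrt d},\qquad\Delta_d\asymp\sqrt d\,e^{-2\pi\sqrt d}.$$

**7.1.2. Second example.** Consider the two uncoupled ports
$$H(s)=\operatorname{diag}\Big(\frac{s-1}{s+1},\frac1{(s+1)^2}\Big),\qquad R=2\operatorname{diag}\Big(\frac{\omega^2-1}{1+\omega^2},\frac{1-\omega^2}{(1+\omega^2)^2}\Big).$$
At each of $\omega=\pm1$ there is a pair with $m=m'=1$, and there are no other crossings. Hence $\mu=8/3$ and
$$\Delta_d\asymp\sqrt d\,e^{-\pi\sqrt{3d}}.$$
Each port alone has $\mu=2$, and for diagonal $G$ both the degrees and the squared distances add. The best diagonal approximants therefore reach only the order $\sqrt d\,e^{-\pi\sqrt{2d}}$. At equal accuracy, coupling the ports asymptotically saves one third of the states.

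**7.1.3. Third example.** For the non-reciprocal system
$$H(s)=\frac1{s+1}\begin{bmatrix}1&1\\-1&1\end{bmatrix},$$
the eigenvalues of $R$ are $2(1\pm\omega)/(1+\omega^2)$. There are single crossings at $\omega=\pm1$ and a pair at infinity, all of order one. Thus $\kappa=4=2N$ and $\mu=1+1+4=6$, so that
$$U_d\asymp e^{-\pi\sqrt{d/2}},\qquad\Delta_d\asymp\sqrt d\,e^{-2\pi\sqrt{d/3}}.$$

## 8. CONCLUSION

For stable multiport systems with at least one crossing, we have found the exact order of global passive approximation in the uniform sense of [1] and, when $D+D^T\ge0$, in the $\mathcal H_2$ sense. Both exponents are determined by the crossings alone. In the uniform problem the crossings contribute independently, whereas in the $\mathcal H_2$ problem opposite crossings at a common frequency can share states. We have not estimated how the constant factors depend on $H$, so the results do not say from which degree onwards the new constructions outperform those of [1].

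## 9. APPENDIX

We prove the degree bound used in Step 2 of Theorem 6.1. As a function of $u$, the matrix $R_G$ is proper, has no real poles, and has degree $n\le2d$. Take a minimal complex realization
$$R_G=D_G+C_G(uI_n-A_G)^{-1}B_G.$$
Let $Q$ be $Q_\uparrow$ or $Q_\downarrow$, and let $X=\tilde W^\sharp R_G\tilde W+(P'/P)^\nu Q$. Taking a Schur complement gives
$$\det\begin{bmatrix}uI_n-A_G&-B_G\tilde W\\P^\nu\tilde W^\sharp C_G&P^\nu\tilde W^\sharp D_G\tilde W+(P')^\nu Q\end{bmatrix}=P^{\nu p}\det(uI_n-A_G)\det X.$$
The left side is a polynomial. Each term of its Leibniz expansion contains at most $n$ entries of $uI_n-A_G$ and at most $2p$ other entries, each of degree $O(L)$. Its degree is therefore at most $2d+O(L)$. The factor in front of $\det X$ is the same for both choices of $Q$ and cancels in $\det X_\downarrow/\det X_\uparrow$.
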